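# Minimax Rates for Clustering by Nondegenerate Optimal Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** On similarity graphs sampled from a density, size-constrained min-cut (PCut), ratio cut, normalized cut and Cheeger cut each have a continuum counterpart that minimizes a weighted perimeter. We determine how accurately any method can recover the optimal continuum cut from $n$ samples. We consider two-way cuts of a positive density on the flat torus of dimension $d\ge2$, with known Hölder smoothness $s>2$, whose optimal cut is unique, smooth and nondegenerate. Let $d^*=5+6/(s-1)$. For all four objectives the minimax misclustering rate is $n^{-(s-1)/(2s+1)}$ if $d<d^*$, the same times $\sqrt{\log n}$ if $d=d^*$, and $n^{-(s+1)/(2s+d)}$ if $d>d^*$. Below $d^*$ the exponent therefore does not depend on the dimension. The lower bound holds in every neighborhood of every $C^\infty$ density of this kind. The upper bound is attained by alternating between cutting and re-estimating the density along the cut. For $d\ne d^*$ we also find the local minimax rate in Hausdorff distance.

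## I. Introduction

We consider the statistical accuracy of cut-based clustering. The data are independent samples from an unknown density, and the clusters are the two sides of a hypersurface that runs through regions of low density. Graph methods look for this hypersurface by building a similarity graph and minimizing a cut objective, such as ratio cut (RCut) or normalized cut (NCut) [2].

Aksoylar, Qian and Saligrama [1] observed that these objectives can miss the density valley when clusters are imbalanced. They proposed PCut, which minimizes the cut subject to a lower bound on cluster sizes, together with graphs whose degrees are modulated by density. Their analysis gives the limiting cut value of a fixed hyperplane. It leaves open how accurately the optimal cut itself can be found, whether by a better graph or by any other method.

**Our contributions:**
We answer this question for two-way cuts on the flat torus, for densities of known smoothness $s>2$ whose optimal cut is unique, smooth and nondegenerate. For PCut, RCut, NCut and Cheeger cut, the minimax misclustering rate is

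$$
r_n=\begin{cases}
n^{-\frac{s-1}{2s+1}}, & d<d^*,\\[2pt]
n^{-\frac{s-1}{2s+1}}\sqrt{\log n}, & d=d^*,\\[2pt]
n^{-\frac{s+1}{2s+d}}, & d>d^*,
\end{cases}
\qquad d^*=5+\frac6{s-1}. \tag{1}
$$

The first rate is that of locating the mode of a *one-dimensional* density. It applies for every $s>2$ when $d\le5$, although the target is an unknown hypersurface. For $s=3$ the rate is $n^{-2/7}$ up to dimension 7. The last rate is faster than the rate for estimating the density itself.

We give an estimator that attains (1), and a matching lower bound around every $C^\infty$ density that satisfies our conditions. Around such densities we also obtain the Hausdorff rate when $d\neq d^*$. For RCut and NCut with the usual power weights and $d\le7$, we show that the conditions hold generically. The estimator uses a continuum cut solver as a black box, and we make no claim about running time.

**Related work:**
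Limits of cut values for a fixed surface were computed in [3], [1]. Consistency of minimizers, without rates, was proved in [4]–[6]. García Trillos, Murray and Thorpe [7] gave the first rates for unrestricted Cheeger cuts, for uniform samples on a manifold. Their rate for the Cheeger constant is about $n^{-1/(4d+2)}$ for $d\ge4$, their rate for the cuts rests on the same estimates, and they do not claim optimality. Limit laws on discretized grids appear in [8], and low-density hyperplanes in [9]. We know of no published minimax rate for the cuts considered here.

The closest results concern the spectral relaxation. Minimax rates for eigenpairs of weighted Laplacians were found by García Trillos, Li and Venkatraman [10] and by Chaubet and Divol [11]. The latter show that a plug-in method estimates eigenfunctions at the optimal rate $n^{-(s+1)/(2s+d)}$ for $d\ge3$. A cut behaves differently because it depends on a derivative of the density on an unknown hypersurface. In this respect it resembles a mode, whose rate is $n^{-(s-1)/(2s+d)}$ [12].

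Re-estimating with kernels aligned to a previous estimate is in the spirit of structural adaptation [13]. We also use the regularity theory of almost minimal boundaries [14], [15], and a shift of the prior as in the van Trees inequality [16].

Sec. II states the cut problems, and Sec. III describes the estimator. Sec. IV gives the main theorems, Sec. V gives examples, and Sec. VI concludes. Proofs are in the appendix.

## II. Limit Cut Problems

Let $X_1,\dots,X_n$ be i.i.d. with positive density $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$. Fix $C^\infty$ functions $W,M:(0,\infty)\to(0,\infty)$ with $W'$ nowhere zero. For a set $E$ of finite perimeter, with reduced boundary $\partial^*E$, put

$$
P_f(E)=\int_{\partial^*E}W(f),\qquad V_f(E)=\int_E M(f),\qquad \bar V_f(E)=V_f(E^c).
$$

An $\epsilon$-graph corresponds to $W(f)=f^2$ and a $k$-NN graph to $W(f)=f^{1-1/d}$ [3]. Cardinality corresponds to $M(f)=f$, and volume in an $\epsilon$-graph to $M(f)=f^2$. Modulating degrees by a fixed smooth, positive, nondecreasing function $\rho(f)$ corresponds to $W(f)=f^{1-1/d}\rho(f)^{1+1/d}$, as in [1]. The rank function of [1] depends on $f$ globally and is not covered.

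We write $D_f$ for the optimal set. The misclustering loss is

$$
\mathrm{err}(E,D)=\min\{|E\triangle D|,\ |E^c\triangle D|\}.
$$

Measuring these sets with $f\,dx$ changes the loss only by constant factors.

### A. PCut, RCut, NCut and Cheeger cut

PCut minimizes $P$ subject to $\min(V,\bar V)\ge\delta(V+\bar V)$, where $0<\delta\le\frac12$. The case $\delta=\frac12$ is minimum bisection. RCut and NCut minimize $P\,(1/V+1/\bar V)$. Cheeger cut minimizes $P/\min(V,\bar V)$.

Let $D$ be a smooth minimizer with $V\le\bar V$, outer normal $\nu$ and mean curvature $H=\operatorname{div}\nu$. For some multiplier $\Lambda\in\mathbb R$,

$$
W(f)H+W'(f)\,\partial_\nu f=\Lambda M(f)\ \text{ on }\partial D,\qquad \Theta(\Lambda,P,V,\bar V)=0, \tag{2}
$$

where $\Theta$ is given by the following table.

| Case | $\Theta$ |
|---|---|
| PCut, constraint inactive | $\Lambda$ |
| PCut, constraint active | $V-\delta(V+\bar V)$ |
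| RCut, NCut | $\Lambda-P(1/V-1/\bar V)$ |
| Cheeger, $V<\bar V$ | $\Lambda-P/V$ |
| Cheeger, $V=\bar V$ | $V-\bar V$ |

### B. The source of the critical dimension

The following calculation motivates both bounds. Perturb $f$ by bumps of width $2^{-j}$ along the cut and width $h\le2^{-j}$ across it. Smoothness allows height $h^s$, and one such bump is hard to detect if $nh^{2s+1}2^{-j(d-1)}\le1$. The bumps change $\partial_\nu f$ by $h^{s-1}$. Since (2) is elliptic of second order, they move the cut by about $2^{-2j}h^{s-1}$. We therefore define

$$
h_j=\Big(\frac{2^{j(d-1)}}n\Big)^{\frac1{2s+1}},\qquad a_j=2^{-2j}h_j^{s-1},\qquad J=\max\{j:h_j\le2^{-j}\}. \tag{3}
$$

Direct calculation gives $2^J\asymp n^{1/(2s+d)}$ and $a_J\asymp2^{-J(s+1)}$, and also

$$
a_j=n^{-\frac{s-1}{2s+1}}\,2^{\,j(d-d^*)\frac{s-1}{2s+1}},\qquad \sum_{j=0}^Ja_j^2\asymp r_n^2. \tag{4}
$$

The coarsest scale dominates below $d^*$ and the finest dominates above it. At $d^*$ all scales contribute equally.

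## III. Our Algorithm

For $s=k+\alpha$ with integer $k$ and $0<\alpha\le1$, let $\mathcal C^s=C^{k,\alpha}$, with norm $\|\cdot\|_s$. The algorithm knows a class $\mathcal F$ that contains $f$ and on which $\|\cdot\|_s\le L$.

A *chart* is a $C^\infty$ system of coordinates $(z,t)\in\Gamma\times(-t_0,t_0)$ around a cut, in which Lebesgue measure is $dz\,dt$. Here $\Gamma$ is a compact $(d-1)$-manifold. We write $D(v)$ for the set obtained by moving the cut to the graph $t=v(z)$, and define the traces

$$
\mathrm{tr}^k_v\,g(z)=(\partial_t^kg)(z,v(z)),\qquad k=0,1.
$$

The conditions of Sec. IV supply finitely many reference densities $f_0$, each with a chart and a radius $\eta_0$, such that the sup-norm balls of radius $\eta_0/4$ cover $\mathcal F$. If $\|g\|_s\le L$ and $\|g-f_0\|_\infty\le\eta_0$, the optimal cut of $g$ has the form $D(v_g)$ in that chart (Lemma A.2).

Let $R=\lceil(2s+d)/(s-2)\rceil$. Split the sample into $R+1$ batches of size $N=\lfloor n/(R+1)\rfloor$.

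> **Main Algorithm: Cut-adapted refitting**
> 1. Compute a pilot estimate and a set of candidate densities, and choose a candidate $g_0$.
> 2. For $i=0,\dots,R-1$:
>    a. Compute the optimal cut of $g_i$, and estimate the traces of $f$ on it from a fresh batch.
>    b. Let $g_{i+1}$ be the candidate that best fits these estimates.
> 3. Output the optimal cut $\hat D$ of $g_R$.

**(1) Pilot estimate:**
Compute a kernel estimate $\tilde f$ from the first batch, with a smooth kernel of order $\lceil s\rceil$ and bandwidth $n^{-1/(2s+d)}$. Put

$$
\tau_n=n^{-s/(2s+d)}\log n,\qquad \mathcal G=\{g:\|g\|_s\le L,\ \|g-\tilde f\|_\infty\le\tau_n\}.
$$

Candidates need not integrate to one. Choose a reference with $\|\tilde f-f_0\|_\infty\le\eta_0/2$, and any $g_0\in\mathcal G$. If either choice is impossible, output a fixed cut.

**(2a) Estimation along the cut:**
Take compactly supported wavelets of regularity greater than $s$ in a finite atlas of $\Gamma$, and multiply them by a partition of unity. This gives $O(2^{j(d-1)})$ functions $\varphi_\ell$ at each level $|\ell|=j\ge0$. We normalize them so that $\|\varphi_\ell\|_\infty\lesssim2^{j(d-1)}$, and their supports have measure $O(2^{-j(d-1)})$.

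Write $F_\ell=\int F\varphi_\ell\,dz$, and let $B^{-k}$ be the Besov space $B^{-k}_{\infty,1}(\Gamma)$. For $k=0,1,2$ and $0<r\le s$, the standard characterizations [17] give

$$
\|F\|_{H^{-k}}^2\asymp\sum_j2^{-2jk-j(d-1)}\sum_{|\ell|=j}F_\ell^2,\qquad
\|F\|_{B^{-k}}\asymp\sum_j2^{-jk}\max_{|\ell|=j}|F_\ell|,\qquad
|F_\ell|\lesssim2^{-|\ell|r}\|F\|_r. \tag{5}
$$

We use the first two expressions as norms on arbitrary coefficient arrays.

Choose bounded kernels $K_0,K_1$ on $[-1,1]$ with $\int u^bK_k(u)\,du=\mathbb 1\{b=k\}$ for all integers $0\le b<s$. Let $v=v_{g_i}$. For $|\ell|=j\le J$, estimate $(\mathrm{tr}^k_vf)_\ell$ by

$$
\frac1{Nh_j^{1+k}}\sum_{(z,t)}\varphi_\ell(z)\,K_k\Big(\frac{t-v(z)}{h_j}\Big), \tag{6}
$$

where the sum runs over the points of the batch that lie in the chart. Estimate the coefficients above level $J$ by zero. Now define

$$
T_ig=\Big(\mathrm{tr}^0_vg,\ \ \mathrm{tr}^1_vg,\ \ \int_{D(v)}M'(g_i)\,g,\ \ \int_{D(v)^c}M'(g_i)\,g\Big)\in H^{-1}\times H^{-2}\times\mathbb R^2 .
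$$

Estimate the last two entries of $T_if$ by sample means, and call the full estimate $\hat T_i$.

**(2b) Refitting:**
Let $g_{i+1}$ be a measurably chosen minimizer of $\|T_ig-\hat T_i\|$ over $\mathcal G$. This is a convex problem on a set that is compact in $C^2$.

**Remarks:**

1. The bandwidth across the cut depends on the frequency along it. For $d>5$, one bandwidth $h$ at all levels would give the error bound $h^{s-1}+(2^{J(d-5)}/(nh^3))^{1/2}+2^{-J(s+1)}$. This is polynomially larger than $r_n$ for every choice of $h$ and $J$.
2. The traces are estimated on the current cut rather than the true one. Each round reduces the resulting error by a power of $n$, so a constant number of rounds suffices.

## IV. Analysis of the Minimax Risk

*Regularity conditions:* A positive $f\in\mathcal C^s$ is *regular* for the chosen objective if the following hold.

- **(R1)** The minimizer is unique up to complement and null sets, and its boundary is a $C^2$ hypersurface.
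- **(R2)** The linearization of (2), in the normal displacement $w\in H^2(\partial D_f)$ and in $\Lambda$, has only the zero solution.
- **(R3)** For PCut with $\delta<\frac12$ and an active constraint, $\Lambda>0$. For Cheeger cut with $V=\bar V$, $|\Lambda|<P/V$.

Condition (R2) plays the role of an eigengap. It holds when the second variation of the objective is positive definite. When $\Theta$ fixes the volume, only volume-preserving variations need to be considered.

A *regular class* is a set of regular densities that is bounded in $\mathcal C^s$ and closed under uniform convergence. Constants below may depend on the class and the objective, but not on $n$.

**Theorem IV.1.** *Let $d\ge2$ and $s>2$, and let $\mathcal F$ be a regular class for one of the objectives of Sec. II. For all large $n$, the estimator of Sec. III satisfies*

$$
\sup_{f\in\mathcal F}\mathbb E_f\,\mathrm{err}(\hat D,D_f)\le Cr_n .
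$$

The proof has two steps. We show that $\hat T_i$ has error $O(r_n)$ on any cut produced by earlier batches. We then show that matching the traces in these weak norms contracts the error of the cut.

The next theorem shows that no estimator does better, even locally. Let $\mathcal F(f_0,\eta)$ be the set of densities with $\|f-f_0\|_s\le\eta$.

**Theorem IV.2.** *Let $d\ge2$ and $s>2$, and let $f_0$ be a regular $C^\infty$ density. For every sufficiently small $\eta>0$, the set $\mathcal F(f_0,\eta)$ is a regular class and*

$$
\inf_{\hat E}\ \sup_{f\in\mathcal F(f_0,\eta)}\mathbb E_f\,\mathrm{err}(\hat E,D_f)\asymp r_n ,
$$

*where the infimum is over all estimators.*

For the proof we prescribe a random displacement of the cut at all scales $0,\dots,J$. We then construct a density that produces this displacement to first order.

**Theorem IV.3.** *Under the assumptions of Theorem IV.2, let $d\ne d^*$ and let $\eta$ be sufficiently small. Then, for the Hausdorff distance $d_H$,*

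$$
\inf_{\hat S}\ \sup_{f\in\mathcal F(f_0,\eta)}\mathbb E_f\,d_H(\hat S,\partial D_f)\asymp
\begin{cases}n^{-\frac{s-1}{2s+1}},&d<d^*,\\[2pt] (n^{-1}\log n)^{\frac{s+1}{2s+d}},&d>d^*.\end{cases}
$$

**Imbalanced data and the choice of objective:**
The objective and the weights $W,M$ determine which cut is the target. Within a regular class they affect the minimax risk only through constants, and so does a fixed degree of imbalance. Choosing PCut to find an imbalanced valley therefore costs nothing in the rate. For $d>d^*$ the rate equals that of Laplacian eigenfunctions [11], so the unrelaxed cut is statistically no harder than its spectral relaxation. For $3\le d\le d^*$ it is strictly harder.

## V. Examples of Regular Densities

**Proposition V.1.** *Let $W(f)=f^\gamma$ and $M(f)=f^\beta$ with $\gamma,\beta>0$.*

*(a) For every $d\ge2$ and every objective of Sec. II, there is a regular $C^\infty$ density.*

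*(b) For RCut and NCut with $2\le d\le7$, the regular densities form an open and dense subset of the positive $C^\infty$ densities.*

## VI. Conclusion

We found the minimax misclustering rate for nondegenerate two-way PCut, RCut, NCut and Cheeger cuts of a smooth density on the torus. The rate is one-dimensional below $d^*=5+6/(s-1)$, and it is attained by smoothing that is adapted to the cut. Multiway cuts with junctions, unknown manifolds, unknown smoothness and the range $s\le2$ are not treated here.

## VII. Appendix: Proofs of Theorems

Fix a regular $f_0$ with optimal set $D_0$, and a non-integer $\sigma$ with $\max(s,3)<\sigma<s+1$. By (2) and Schauder theory [18], $\partial D_0$ is of class $\mathcal C^\sigma$. It is $C^\infty$ if $f_0$ is.

To build the chart, flow a $C^\infty$ hypersurface $\Gamma$ close to $\partial D_0$ along a smooth outward transversal field. Reparametrize time so that volume becomes $dz\,dt$. Then $D_0=D(v_0)$, and we may arrange $|v_0|\le t_0/4$. If $f_0\in C^\infty$, we take $\Gamma=\partial D_0$ and $v_0=0$.

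Let $A(z,t,p)>0$ be the area element of a graph with gradient $p$. It is smooth, and $A_{pp}$ is positive definite. With $y_k=\mathrm{tr}^k_vg$ we have $P_g(D(v))=\int W(y_0)A(z,v,\nabla v)\,dz$. For $x=(v,\Lambda)$, system (2) becomes $\Psi_g(x)=0$, where $\Psi_g=(\mathcal E_g,\ \Theta(\Lambda,P_g,V_g,\bar V_g))$ and

$$
\mathcal E_g(x)=-\operatorname{div}\big(W(y_0)A_p\big)+W(y_0)A_t+W'(y_0)A\,y_1-\Lambda M(y_0). \tag{7}
$$

Since $\mathcal E_g$ is the first variation of $P_g-\Lambda V_g$, the derivative in $x$ has the form

$$
D\Psi_g(x)(w,\lambda)=\Big(\mathcal Lw-\lambda M(y_0),\ \int mw+\theta\lambda\Big),\qquad \mathcal Lw=-\operatorname{div}(Q\nabla w)+qw. \tag{8}
$$

Here $Q=W(y_0)A_{pp}$. The quantities $q,m,\theta$ involve at most two derivatives of $g$ and $v$. Put $x_0=(v_0,\Lambda_0)$. The three lemmas used below are proved at the end.

**Proof of Theorem IV.1:**

The class is compact in the sup norm, so Lemma A.2 supplies the finite list of references. Bernstein's inequality on a fine grid gives $\|\tilde f-f\|_\infty\le\tau_n$ with probability at least $1-1/n$. The loss is bounded, so we may condition on a first batch for which this holds. Then step (1) succeeds, $f\in\mathcal G$, and Lemmas A.2 and A.3 apply throughout $\mathcal G$.

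*Step 1: the traces.* Condition on the earlier batches, and let $\xi_i=\|\hat T_i-T_if\|$. Taylor expansion in $t$ shows that (6) has bias $O(h_j^{s-k})$. By (3), its variance is at most a constant times

$$
\frac{2^{j(d-1)}}{nh_j^{1+2k}}=h_j^{2(s-k)}.
$$

Since $\|v\|_\sigma\le C$ and $\sigma>s$, the trace $\mathrm{tr}^k_vf$ is bounded in $\mathcal C^{s-k}$. Its coefficients at a level $j>J$ are therefore $O(2^{-j(s-k)})$. Using (5), the bound $h_j\le2^{-j}$, and (4), we get

$$
\mathbb E\xi_i^2\lesssim\sum_{j\le J}\big(2^{-2j}h_j^{2s}+2^{-4j}h_j^{2s-2}\big)+2^{-2J(s+1)}+\frac1n\lesssim r_n^2 .
$$

*Step 2: contraction.* Let $e=g_{i+1}-f$ and $\Delta_i=\|v_{g_i}-v_f\|_{L^2}$. Because $f\in\mathcal G$, we have $\|T_ie\|\le2\xi_i$. Interpolation between $\|e\|_\infty\le2\tau_n$ and $\|e\|_s\le2L$ gives

$$
\|e\|_{C^2}\lesssim\epsilon_n:=\tau_n^{(s-2)/s}.
$$

Moving the traces of $e$ from $v_{g_i}$ to $v_f$ thus changes them by $O(\epsilon_n\Delta_i)$ in $L^2$. Moving the domain of the two integrals in $T_ie$ changes them by at most the same order. Moreover,

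$$
M(g_{i+1})-M(f)=M'(g_i)\,e+O(\tau_n^2).
$$

Lemma A.3 now gives

$$
\Delta_{i+1}\le C(\xi_i+\tau_n^2+\epsilon_n\Delta_i). \tag{9}
$$

We have $\tau_n^2=o(a_J)$ and $\epsilon_n^R=o(n^{-1/2})$. Iterating (9) from $\Delta_0\le C$ yields $\mathbb E\Delta_R\lesssim r_n$. Finally, $\mathrm{err}(\hat D,D_f)\le\|v_{g_R}-v_f\|_{L^1}\lesssim\Delta_R$. ∎

**Proof of Theorem IV.2:**

Lemma A.2 shows that the class is regular, so Theorem IV.1 gives the upper bound. For the lower bound, let $\mathcal L$ be the operator in (8) at $(f_0,x_0)$. Put $\kappa(z)=W'(f_0(z,0))A(z,0,0)$. This function is smooth and nowhere zero.

*Step 1: the densities.* Fix a coordinate cube in $\Gamma$, identified with $[0,1]^{d-1}$, and a nonzero $\psi\in C_c^\infty((0,1)^{d-1})$ with $\int\psi=0$. For a dyadic subcube $I$ of level $j\le J$, translate and dilate $\psi$ to $I$, keeping its height. Divide the result by the coordinate density of $M(f_0)\,dz$, and call it $u_I$.

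The first variation of $V$ along $u_I$ is zero. The same then holds for $\bar V$, and for $P$ by (2). Hence

$$
D\Psi_{f_0}(x_0)(u_I,0)=(\mathcal Lu_I,0). \tag{10}
$$

Let $\chi\in C_c^\infty(-1,1)$ be odd, with $\chi(t)=t$ near zero. For a small constant $c>0$ and coefficients $\omega_I\in[-2,2]$, define

$$
e_I(z,t)=-c\,a_j\frac{\mathcal Lu_I(z)}{\kappa(z)}\,h_j\,\chi(t/h_j),\qquad
f_\omega=f_0+\sum_I\omega_Ie_I,\qquad w_\omega=c\sum_I\omega_Ia_ju_I ,
$$

where $j$ is the level of $I$. Each $e_I$ integrates to zero, because $\chi$ is odd. Supports at one level are disjoint, so the sum $e^{(j)}$ of the level-$j$ terms satisfies

$$
|\partial_z^\mu\partial_t^be^{(j)}|\lesssim c\,h_j^{\,s-b-|\mu|}\,(2^jh_j)^{|\mu|}.
$$

Write $e=f_\omega-f_0$. We claim that $\|e\|_s\lesssim c$.

- If $s=k+\alpha$ with $0<\alpha<1$, the increment of a $k$th derivative over a distance $r$ is at most $Cc\sum_j\min(h_j^\alpha,rh_j^{\alpha-1})$. This is $O(cr^\alpha)$, because $h_j$ is geometric.
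- If $s$ is an integer, derivatives of order $s$ with $|\mu|\ge1$ are bounded by $Cc\sum_j2^jh_j\lesssim c$. The remaining derivative $\partial_t^se^{(j)}$ is supported where $|t|\asymp h_j$, so only $O(1)$ levels contribute at each point.

Lower derivatives sum geometrically, which proves the claim. Thus $f_\omega\in\mathcal F(f_0,\eta)$ for small $c$. Also $\|e\|_{C^2}\lesssim h_J^{s-2}\to0$ and $\|w_\omega\|_{C^2}\lesssim h_J^{s-1}\to0$.

*Step 2: their cuts.* On $t=0$ we have $e=0$ and $\kappa\,\partial_te=-\mathcal Lw_\omega$. By (7), $\mathcal E_{f_\omega}(x_0)=-\mathcal Lw_\omega$ exactly, and $P(D_0)$ is unchanged.

The volumes of $D_0$ and $D_0^c$ change by integrals of $M'(f_0)e$ over the two sides, plus $O(h_J^{2s})$. Integration by parts in $z$ moves $\mathcal L$ onto the smooth function $M'(f_0)/\kappa$, so these integrals are $O(\sum_ja_jh_j^2)$. Both errors are $o(r_n)$, the quadratic one because $a_J\ge h_J^{s+1}$. Therefore

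$$
\Psi_{f_\omega}(x_0)=(-\mathcal Lw_\omega,\ o(r_n)).
$$

By (10) and the continuity statement in Lemma A.1, $\Psi_{f_\omega}(w_\omega,\Lambda_0)$ has norm $o(r_n+\|w_\omega\|_{L^2})$ in $H^{-2}\times\mathbb R$. Inequality (14) then gives, uniformly in $\omega$,

$$
\|v_{f_\omega}-w_\omega\|_{L^2}=o\big(r_n+\|w_\omega\|_{L^2}\big). \tag{11}
$$

*Step 3: the prior.* Draw the $\omega_I$ independently with density $\cos^2(\pi u/2)$ on $[-1,1]$. They are centered, so $\mathbb E\|w_\omega\|_{L^2}^2\lesssim\sum_ja_j^2\asymp r_n^2$.

Given an estimator $\hat E$, let $E'$ be whichever of $\hat E$ and $\hat E^c$ is closer to $D_0$. Since $|D_{f_\omega}\triangle D_0|\to0$ uniformly, we have $|E'\triangle D_{f_\omega}|\le3\,\mathrm{err}(\hat E,D_{f_\omega})$ for large $n$. Put

$$
\hat v(z)=|\{t:(z,t)\in E'\}|-t_0 .
$$

Then $\|\hat v-v_{f_\omega}\|_{L^1}\le|E'\triangle D_{f_\omega}|$. By (11), it suffices to prove

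$$
\mathbb E\|\hat v-w_\omega\|_{L^1}\gtrsim r_n. \tag{12}
$$

*Step 4: shifting the prior.* Fix $z$ with $b(z):=c\,(\sum_Ia_j^2u_I(z)^2)^{1/2}>0$. Let $\zeta$ be the unit vector with entries $c\,a_ju_I(z)/b(z)$. It has at most one nonzero entry per level. For cubes $I,I'$ of levels $j\le j'$,

$$
n\int|e_Ie_{I'}|\lesssim n\,h_j^s\,h_{j'}^s\cdot h_j\,2^{-j'(d-1)}=(h_j/h_{j'})^{s+1}.
$$

This decays geometrically in $j'-j$, so $n\|\sum_I\zeta_Ie_I\|_{L^2}^2\lesssim1$. The densities are bounded below. By Pinsker's inequality, for $0<\varepsilon\le1$ the sample laws under $f_\omega$ and $f_{\omega+\varepsilon\zeta}$ are within $C\varepsilon$ in total variation.

The prior and its translate by $\varepsilon\zeta$ are also within $C\varepsilon$. Indeed, the square root of the one-dimensional prior density lies in $H^1(\mathbb R)$, and squared Hellinger distance is subadditive over coordinates.

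Let $X$ denote the sample. For a small constant $\varepsilon$, the laws of $(\omega,X)$ and $(\omega-\varepsilon\zeta,X)$ are therefore within $\frac12$ in total variation. So are the laws of $Y=\hat v(z)-w_\omega(z)$ and $Y+\varepsilon b(z)$. The interval $(-\varepsilon b(z)/2,\varepsilon b(z)/2)$ is disjoint from its translate by $\varepsilon b(z)$, so $Y$ lies in it with probability at most $\frac34$. Hence $\mathbb E|Y|\ge\varepsilon b(z)/8$.

Finally, Minkowski's integral inequality gives

$$
\int b(z)\,dz\ \ge\ c\Big(\sum_ja_j^2\Big(\int\sum_{I\text{ of level }j}|u_I|\Big)^2\Big)^{1/2}\gtrsim r_n .
$$

This proves (12). ∎

**Proof of Theorem IV.3:**

For graphs with bounded slopes, $d_H$ is comparable to the sup distance between heights. Also $\|\cdot\|_\infty\lesssim\|\cdot\|_{B^0}$.

*Upper bound.* Run the algorithm with the single reference $f_0$ and with the norms $B^{-1},B^{-2}$ in place of $H^{-1},H^{-2}$. Use

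$$
h_j=\big((j+1)2^{j(d-1)}/n\big)^{1/(2s+1)},\qquad J=\max\{j:h_j\le2^{-j}\},
$$

so that $2^J\asymp(n/\log n)^{1/(2s+d)}$. The statistic (6) now has bias $O(h_j^{s-k})$ and variance $O(h_j^{2(s-k)}/(j+1))$. It averages terms of size $O(2^{j(d-1)}h_j^{-1-k})$. By Bernstein's inequality, the expected maximum error over level $j$ is $O(h_j^{s-k}+h_j^{2s-k})$. Thus

$$
\mathbb E\xi_i\lesssim\sum_{j\le J}2^{-2j}h_j^{s-1}+2^{-J(s+1)}+n^{-1/2}. \tag{13}
$$

For $d\ne d^*$ this is the claimed rate. Since $L^\infty\subset B^{-1}\subset B^{-2}$, the Besov form of Lemma A.3 gives (9) with $\Delta_i=\|v_{g_i}-v_f\|_\infty$. We conclude as before.

*Lower bound.* For $d<d^*$, compare $f_0$ with $f_0+e_I$, where $I$ has level 0. The Kullback–Leibler divergence between the sample laws is $O(c^2)$. By (11), the two cuts are separated by order $a_0$. Le Cam's two-point bound [19] gives the claim.

For $d>d^*$, take one level $j$ with $2^j\asymp(n/\log n)^{1/(2s+d)}$. Define $e_I$ using $h=2^{-j}$ and $a=h^{s+1}$, and consider the $2^{j(d-1)}$ densities $f_0+e_I$. The coefficients of $u_I$ at level $j'$ are $O(2^{-|j-j'|})$, so $\|u_I\|_{B^0}\lesssim1$. Also $au_I$ is bounded in $\mathcal C^\sigma$. Step 2 of the previous proof, with the Besov form of Lemma A.1, gives

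$$
\|v_{f_0+e_I}-c\,a\,u_I\|_\infty=o(a).
$$

These cuts are therefore pairwise separated by order $a$. Each sample law has divergence $O(c^2nh^{2s+d})=O(c^2\log n)$ from that of $f_0$. For small $c$, Fano's inequality [19] gives the claim. ∎

**Proof of Proposition V.1:**

Multiplying $f$ by a constant does not change its minimizers, so we ignore normalization.

(a) Fix a small $\delta_0>0$, with $\delta_0\le\delta/2$ in the case of PCut. Let $f=f(x_d)\le1$ be smooth with period $\frac12$. Let it equal 1 on an open set of heights of measure at least $1-\delta_0/10$, which we call the bulk. Let $f^\gamma$ attain its minimum $\varepsilon$ only at heights $0$ and $\frac12$, with positive second derivative. The slab $D=\{0<x_d<\frac12\}$ has $P=2\varepsilon$, $V=\bar V$ and $\Lambda=0$.

Suppose that $\delta_0\le|E|\le1-\delta_0$ and $P(E)\le2\varepsilon$. Let $m(t)$ be the measure of the slice of $E$ at height $t$, and let $\Pi$ be the perimeter of $E$ in the bulk. Isoperimetry in the slices gives

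$$
2\varepsilon\ge\Pi\ge c_d\int_{\rm bulk}\min(m,1-m)\,dt .
$$

For small $\varepsilon$, each of $\{m>\frac12\}$ and $\{m<\frac12\}$ therefore contains bulk heights of measure at least $\delta_0/2$. Let $\alpha$ be the fraction of vertical circles that lie essentially inside $E$ or essentially outside it. Then $\Pi\ge c_d\delta_0\alpha/2$. Almost every other vertical circle crosses $\partial^*E$ at least twice, so

$$
P(E)\ge2\varepsilon(1-\alpha)+(1-\varepsilon)\Pi .
$$

For small $\varepsilon$ this forces $\alpha=0$. Then $f^\gamma=\varepsilon$ almost everywhere on $\partial^*E$, so $E$ is $D$ or $D^c$.

A set with one side smaller than $\delta_0$ is infeasible for PCut. For the ratio objectives, isoperimetry bounds its value below by $c_d\varepsilon\delta_0^{-1/d}$, which exceeds the value of $D$ when $\delta_0$ is small. The balancing factors are minimal at $V=\bar V$, so (R1) holds for every objective.

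The second variation of $P$ is $\int(\varepsilon|\nabla w|^2+(f^\gamma)''w^2)$, and the RCut factor adds a nonnegative term. This gives (R2). Condition (R3) holds because $\Lambda=0$ and the PCut constraint is inactive for $\delta<\frac12$.

(b) Openness follows from Lemma A.2. For density, work in $C^k$ for an arbitrary integer $k>s+3$. Write $\Phi_f(E)$ for the objective. The function $f\mapsto\min_E\Phi_f(E)$ is locally Lipschitz. Such a function on an open subset of a separable Banach space is Gateaux differentiable on a dense set [20].

At a point $f$ of differentiability, its derivative equals that of $\Phi_f(E)$ for every minimizer $E$. The latter is a measure whose singular part has support $\partial E$. For $d\le7$, minimizers have no singular points [14], because they satisfy (15) below. All minimizers therefore share one boundary $S$, which is $C^k$ by Schauder theory. This is (R1).

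Now put $f_\varepsilon=f+\varepsilon\operatorname{dist}(\cdot,S)^2$ near $S$. Extend it by an $O(\varepsilon)$ perturbation that preserves $V(D_f)$ and $\bar V(D_f)$. By Steps 1 and 2 of Lemma A.2, which use only (R1), its minimizers are small normal graphs over $S$.

For a small graph $E$ of height $w$, the perturbation raises $P$ by at least $c\varepsilon\int w^2$. It changes the volumes by $O(\varepsilon\int|w|^3)$. Hence

$$
\Phi_{f_\varepsilon}(E)\ge\Phi_f(E)+c'\varepsilon\|w\|_{L^2}^2\ge\Phi_{f_\varepsilon}(D_f)+c'\varepsilon\|w\|_{L^2}^2 .
$$

So $f_\varepsilon$ is regular. By Lemma A.2, so are its sufficiently fine mollifications. ∎

**Lemma A.1.** *The operator $D\Psi_g(x):L^2\times\mathbb R\to H^{-2}\times\mathbb R$ is invertible at $(f_0,x_0)$. It is norm-continuous there as a function of $(g,v,\Lambda)\in C^2\times C^2\times\mathbb R$. For $g,x,x'$ in a small neighborhood of that point,*

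$$
\|x-x'\|_{L^2\times\mathbb R}\le C\,\|\Psi_g(x)-\Psi_g(x')\|_{H^{-2}\times\mathbb R}. \tag{14}
$$

*If $f_0\in C^\infty$, the same holds with $B^0,B^{-2}$ in place of $L^2,H^{-2}$, provided that densities and heights stay bounded in $\mathcal C^s$ and $\mathcal C^\sigma$.*

*Proof.* In (8), the quantities $Q\in C^1$, $q,m,M(y_0)\in C^0$ and $\theta$ depend continuously on $(g,v,\Lambda)$. So $\mathcal L:H^2\to L^2$ depends continuously on them. By symmetry of $\mathcal L$, so does $\mathcal L:L^2\to H^{-2}$.

At the base point, elliptic regularity [18] makes $D\Psi:H^2\times\mathbb R\to L^2\times\mathbb R$ Fredholm of index zero. By (R2) it is an isomorphism. Its formal adjoint is therefore injective. The adjoint has the same form, so it is also an isomorphism between these spaces. Duality gives the stated invertibility.

The average of $D\Psi_g$ along the segment from $x'$ to $x$ is close in norm to this invertible operator. This proves (14).

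If $f_0\in C^\infty$, the base operator has smooth coefficients. It is then Fredholm of index zero from $B^0\times\mathbb R$ to $B^{-2}\times\mathbb R$, and its kernel consists of smooth functions, so it is invertible. Multiplication by $\mathcal C^{k+\alpha}$ functions is bounded on $B^{-k}$ for every $\alpha>0$ [17]. With $\alpha=\min(s-2,\sigma-3,\frac12)$, the coefficients $Q$ and $q$ are bounded in $\mathcal C^{1+\alpha}$ and $\mathcal C^\alpha$. By interpolation they converge in $\mathcal C^{1+\alpha/2}$ and $\mathcal C^{\alpha/2}$. This gives norm continuity, and (14) follows as before. ∎

**Lemma A.2.** *Let $f_0$ be regular with $\|f_0\|_s\le L$. There is $\eta_0>0$ such that every $g$ with $\|g\|_s\le L$ and $\|g-f_0\|_\infty\le\eta_0$ is regular. Its optimal set is $D(v_g)$ with $\|v_g\|_\sigma\le C$, and $x_g=(v_g,\Lambda_g)$ solves $\Psi_g(x_g)=0$. Moreover, $x_g\to x_0$ in $C^2\times\mathbb R$ as $g\to f_0$.*

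*Proof.* Let $g_i\to f_0$ uniformly with $\|g_i\|_s\le L$. By interpolation, $g_i\to f_0$ in $C^2$.

*Step 1: convergence in $L^1$.* Minimizers $E_i$ exist by compactness in $BV$ and lower semicontinuity. Their sides have volume bounded below, by the constraint for PCut and by isoperimetry otherwise. Compare $E_i$ with $D_0$, moved by $o(1)$ if the constraint requires it. This shows that the perimeters are bounded and that every limit point minimizes the objective for $f_0$. By (R1), after taking complements if needed, $E_i\to D_0$ in $L^1$.

*Step 2: convergence as graphs.* Let $F$ differ from $E_i$ only inside a ball of small radius $r$. For the ratio objectives, minimality gives $P_{g_i}(E_i)\le P_{g_i}(F)+Cr^d$ directly.

For PCut we first restore the volume. Fix two smooth vector fields $Y$ with disjoint compact supports and $\int_{D_0}\operatorname{div}(M(f_0)Y)\ne0$. The small ball misses one of the supports. Flowing $F$ along that field for time $O(r^d)$ restores $V$ and changes $P$ by $O(r^d)$, uniformly for large $i$. So the same inequality holds.

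Removing the ball from $E_i$ shows that $E_i$ has perimeter $O(r^{d-1})$ inside it. Freezing the Lipschitz weight $W(g_i)$ then gives, for the Euclidean perimeter,

$$
\operatorname{Per}(E_i)\le\operatorname{Per}(F)+Cr^d. \tag{15}
$$

We use the following regularity theorem ([14]; see also [15, Sec. 4]). Suppose that sets of bounded perimeter satisfy (15) with uniform constants and converge in $L^1$ to a set with $C^2$ boundary. Then their boundaries are eventually graphs over that boundary, and they converge to it in $C^{1,\alpha}$ for every $\alpha<\frac12$. Thus $E_i=D(v_i)$ with $v_i\to v_0$ in $C^{1,\alpha}$.

*Step 3: the equations.* Each $E_i$ minimizes $P_{g_i}$ at fixed volume, so $\mathcal E_{g_i}(v_i,\Lambda_i)=0$ weakly for some $\Lambda_i$. Testing with the constant function shows that $\Lambda_i\to\Lambda_0$. Schauder estimates bound $v_i$ in $\mathcal C^\sigma$, and hence $v_i\to v_0$ in $C^2$.

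The same row of the table applies for large $i$. Strict volume inequalities persist by continuity. An active PCut constraint stays active, because either $\delta=\frac12$ or $\Lambda_i>0$. A balanced Cheeger cut stays balanced, because an unbalanced one has $|\Lambda_i|=P/\min(V,\bar V)$, which contradicts (R3) in the limit.

So $\Psi_{g_i}(v_i,\Lambda_i)=0$. Inequality (14) gives uniqueness, and (R2) and (R3) persist by continuity. The sequence and the minimizers were arbitrary, so the lemma follows. ∎

**Lemma A.3.** *Let $f$ and $g$ lie in the neighborhood of Lemma A.2, with $\eta_0$ small enough. Put $e_k=\mathrm{tr}^k_{v_f}(g-f)$. Then*

$$
\|v_g-v_f\|_{L^2}\lesssim\|e_0\|_{H^{-1}}+\|e_1\|_{H^{-2}}+|V_g(D_f)-V_f(D_f)|+|\bar V_g(D_f)-\bar V_f(D_f)| .
$$

*If $f_0\in C^\infty$, the same holds with $B^0,B^{-1},B^{-2}$ in place of $L^2,H^{-1},H^{-2}$.*

*Proof.* We have $\Psi_g(x_g)=0=\Psi_f(x_f)$. By (14), it suffices to bound $\Psi_g(x_f)-\Psi_f(x_f)$. Apply the mean value formula to $W$, $W'$ and $M$ in (7). This gives

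$$
\mathcal E_g(x_f)-\mathcal E_f(x_f)=\operatorname{div}(b_1e_0)+b_2e_0+b_3e_1,\qquad P_g(D_f)-P_f(D_f)=\int b_4e_0 .
$$

Take $\alpha$ as in Lemma A.1. The coefficients $b_1,b_2,b_4$ are bounded in $\mathcal C^{1+\alpha}$, and $b_3=W'(\mathrm{tr}^0_{v_f}g)\,A$ is bounded in $\mathcal C^{2+\alpha}$. This is where $s>2$ and $\sigma>3$ are used.

Multiplication by $b_1,b_2,b_4$ is therefore bounded on $H^{-1}$ and $B^{-1}$. Multiplication by $b_3$ is bounded on $H^{-2}$ and $B^{-2}$. The divergence costs one derivative, and $\Theta$ is locally Lipschitz. Both bounds follow. ∎

## References

[1] C. Aksoylar, J. Qian and V. Saligrama, "Clustering and community detection with imbalanced clusters," arXiv:1608.07605, 2016.

[2] J. Shi and J. Malik, "Normalized cuts and image segmentation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2000.

[3] M. Maier, U. von Luxburg and M. Hein, "How the result of graph clustering methods depends on the construction of the graph," *ESAIM Probab. Stat.*, 2013.

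[4] N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent and X. Bresson, "Consistency of Cheeger and ratio graph cuts," *J. Mach. Learn. Res.*, 2016.

[5] N. García Trillos, "Variational limits of k-NN graph-based functionals on data clouds," *SIAM J. Math. Data Sci.*, 2019.

[6] T. Müller and M. D. Penrose, "Optimal Cheeger cuts and bisections of random geometric graphs," *Ann. Appl. Probab.*, 2020.

[7] N. García Trillos, R. Murray and M. Thorpe, "From graph cuts to isoperimetric inequalities: Convergence rates of Cheeger cuts on data clouds," *Arch. Ration. Mech. Anal.*, 2022.

[8] L. Suchan, H. Li and A. Munk, "Distributional limits of graph cuts on discretized grids," arXiv:2407.15297, 2024.

[9] S. Ben-David, T. Lu, D. Pál and M. Sotáková, "Learning low-density separators," *AISTATS*, 2009.

[10] N. García Trillos, C. Li and R. Venkatraman, "Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds," arXiv:2506.00171, 2025.

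[11] Y. Chaubet and V. Divol, "Minimax spectral estimation of weighted Laplace operators," arXiv:2511.22694, 2025.

[12] A. B. Tsybakov, "Recursive estimation of the mode of a multivariate distribution," *Probl. Inf. Transm.*, 1990.

[13] M. Hristache, A. Juditsky and V. Spokoiny, "Direct estimation of the index coefficient in a single-index model," *Ann. Statist.*, 2001.

[14] I. Tamanini, *Regularity Results for Almost Minimal Oriented Hypersurfaces in $\mathbb R^n$*, Quaderni Dip. Mat. Univ. Lecce, 1984.

[15] E. Acerbi, N. Fusco and M. Morini, "Minimality via second variation for a nonlocal isoperimetric problem," *Comm. Math. Phys.*, 2013.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[17] H. Triebel, *Theory of Function Spaces*, vols. I–III, Birkhäuser, 1983, 1992, 2006.

[18] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

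[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
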